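# A short proof of likelihood convergence for MCEM with large enough samples in hidden Markov random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peyrard (2001, Theorem 4.1) makes two almost sure assertions about the Monte Carlo EM (MCEM) algorithm for a finite hidden Markov random field with known spatial parameter. The first is that no iteration decreases the log-likelihood once its sample is large enough. The second is that the log-likelihood converges for suitable sample sizes. We prove the second in full, and the first at every iteration that does not start from a fixed point of EM. This exception cannot be removed: a Gaussian Potts model satisfies all the original hypotheses and contradicts the first assertion as printed. Our proof rests on one chain of inequalities and assumes only that the M step has a solution. It applies to every almost surely consistent approximation of the conditional class probabilities.

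**Key-words:** Hidden Markov random field, EM algorithm, Monte Carlo simulation, plug-in methods, convexity.

## 1 Introduction

We consider maximum likelihood estimation for an image whose pixel classes are unobserved and form a Markov random field. The EM algorithm (Dempster, Laird, and Rubin 1977) never decreases the likelihood, but it requires conditional class probabilities that can rarely be computed in this model. The MCEM algorithm (Wei and Tanner 1990) estimates them by simulation. The question is how much of the behavior of EM survives the simulation error.

Chan and Ledolter (1995) showed that MCEM, suitably started and run with large samples, comes close to a maximizer with high probability. For hidden Markov random fields with known spatial parameter, Comer and Delp (2000) compared whole trajectories of MCEM and EM. Peyrard (2001) compared single iterations, in order to obtain almost sure ascent and convergence of the log-likelihood. Later, Fort and Moulines (2003) proved almost sure convergence of a stabilized MCEM for curved exponential families. Caffo, Jank, and Jones (2005) gave a rule for the sample size that recovers ascent with high probability. Neath (2013) and Ruth (2024) survey the subject.

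This paper gives a simpler proof of Peyrard's theorem, together with a necessary correction. We never compare the MCEM estimate with the EM estimate. We work instead with the *maximum value* reached in the M step. This value is a convex function of the class probabilities, so its continuity need not be assumed. Four of the five original hypotheses disappear, as do the case analysis and the auxiliary lemma on uniform convergence. The bound that brings in the maximum value is due to Elmachtoub and Grigas (2022), who use it for linear optimization with predicted costs.

Sections 2 and 3 define the algorithms. Section 4 contains the proof and a consequence for the parameter estimates. Section 5 gives the counterexample to ascent at a fixed point.

## 2 The MCEM algorithm for a hidden Markov random field

Let $S$ be a finite set of sites. The hidden field $\mathbf Z$ takes values in $\{1,\dots,K\}^S$ and has a known Gibbs distribution $P_G>0$. The observation $\mathbf y$ is fixed, and its conditional density is

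$$g(\mathbf y\mid \mathbf z,\theta)=\prod_{i\in S}g_i(y_i\mid z_i,\theta),\qquad \theta\in\Theta\subset\mathbb R^d,$$

where $0<g_i<\infty$. The log-likelihood is

$$L(\theta)=\log\sum_{\mathbf z}P_G(\mathbf z)\,g(\mathbf y\mid\mathbf z,\theta).$$

Let $\mathcal P$ be the convex set of nonnegative arrays $p=(p_{ik})$ with $\sum_{k}p_{ik}=1$ for each $i\in S$. It contains the indicator arrays $d(\mathbf z)$ and the conditional probabilities $p(\theta)$, given by

$$d_{ik}(\mathbf z)=\mathbf 1\{z_i=k\},\qquad p_{ik}(\theta)=P(Z_i=k\mid\mathbf y,\theta).$$

All entries of $p(\theta)$ are positive, so $p(\theta)$ lies in the relative interior of $\mathcal P$. Define

$$R(\theta\mid p)=\sum_{i\in S}\sum_{k=1}^K p_{ik}\log g_i(y_i\mid k,\theta).$$

This function is linear in $p$, and $R(\theta\mid d(\mathbf z))=\log g(\mathbf y\mid\mathbf z,\theta)$. Consequently

$$R(\theta'\mid p(\theta))=E[\log g(\mathbf y\mid\mathbf Z,\theta')\mid\mathbf y,\theta],\tag{1}$$

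which is the usual EM function $Q(\theta'\mid\theta)$ up to a term free of $\theta'$. Our one assumption is that the M step can be carried out.

**(A)** For every $p\in\mathcal P$, the function $R(\cdot\mid p)$ attains its maximum on $\Theta$.

Write $h(p)$ for this maximum and $\Phi(p)$ for a maximizer, chosen once and for all if there are several. An EM iteration sends $\theta$ to $\Phi(p(\theta))$ and raises $Q(\cdot\mid\theta)$ by

$$\alpha(\theta)=h(p(\theta))-R(\theta\mid p(\theta))\ \ge 0 .$$

We call $\theta$ a *fixed point of EM* if $\alpha(\theta)=0$. When maximizers are unique, this means exactly that $\Phi(p(\theta))=\theta$.

MCEM starts from a given $\theta^{(0)}$. At iteration $q\ge1$ it simulates, conditionally on the earlier iterations, an ergodic Markov chain $\mathbf z(q,1),\mathbf z(q,2),\dots$ with invariant distribution $P(\cdot\mid\mathbf y,\theta^{(q-1)})$. For a sample size $T_q$, it sets

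$$f^{(q)}=\frac1{T_q}\sum_{t=1}^{T_q}d(\mathbf z(q,t)),\qquad \theta^{(q)}=\Phi(f^{(q)}).$$

Both quantities depend on $T_1,\dots,T_q$, which we omit from the notation.

## 3 Related algorithms

Other estimates $f^{(q)}\in\mathcal P$ can be used in the update $\theta^{(q)}=\Phi(f^{(q)})$. The Generalized Simulated Field (GSF) algorithm of Peyrard (2001) takes

$$f^{(q)}_{ik}=\frac1{T_q}\sum_{t=1}^{T_q}P\big(Z_i=k\mid \mathbf Z_{N(i)}=\mathbf z_{N(i)}(q,t),\,\mathbf y,\,\theta^{(q-1)}\big),$$

where $N(i)$ is the set of neighbors of $i$. We call a procedure of this form *MCEM-like* if, for every $q$ and all integers $T_1,\dots,T_{q-1}\geq 1$,

$$f^{(q)}\longrightarrow p(\theta^{(q-1)})\quad\text{almost surely as }T_q\to\infty.\tag{2}$$

This is condition (16) of Peyrard (2001). The ergodic theorem says that the time averages of any function of an ergodic finite chain converge almost surely to its invariant mean (for the Gibbs sampler, see Geman and Geman 1984, Theorem C). For both MCEM and GSF that mean is $p(\theta^{(q-1)})$, so both satisfy (2).

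The runs for all choices of sample sizes are taken on one probability space, for instance by driving them with the same random numbers. There are countably many tuples $(q,T_1,\dots,T_{q-1})$, so (2) holds for all of them on a single event of probability one.

## 4 Theoretical results

### 4.1 Convergence of the log-likelihood

Theorem 4.1 of Peyrard (2001) has five hypotheses:

- (i) each $R(\cdot\mid p)$ is unimodal, so that $\Phi$ is well defined;
- (ii) each $Q(\cdot\mid\theta)$ is continuous;
- (iii) $\Phi$ is continuous;
- (iv) the distribution $P(\cdot\mid\mathbf y,\theta)$ determines $\theta$;
- (v) $L$ is bounded above.

Its first assertion is that (i)–(iv) imply

$$P\big(\forall q\ \ \exists T^*\ \ \forall T_q>T^*:\ L(\theta^{(q)})\ge L(\theta^{(q-1)})\big)=1.\tag{3}$$

Its second is that, under (i)–(v), there is almost surely a sequence $(T_q)$ for which $L(\theta^{(q)})$ converges. Part (a) below is the corrected form of (3), and part (b) contains the second assertion. Note that (i) implies (A).

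**Theorem 4.1.** *Under (A), every MCEM-like algorithm has the following properties with probability one.*

*(a) For all $q$ and all $T_1,\dots,T_{q-1}$,*

$$\liminf_{T_q\to\infty}\ \big[L(\theta^{(q)})-L(\theta^{(q-1)})\big]\ \ge\ \alpha(\theta^{(q-1)})\ \ge\ 0.$$

*In particular, if $\theta^{(q-1)}$ is not a fixed point of EM, then $L(\theta^{(q)})>L(\theta^{(q-1)})$ for all large $T_q$.*

*(b) There are finite thresholds $T_q^*$, depending on the simulations and on $T_1,\dots,T_{q-1}$, with the following property. Whenever $T_q>T_q^*$ for all $q$, the sequence $L(\theta^{(q)})$ has a finite limit and $\sum_q\alpha(\theta^{(q)})<\infty$.*

**Proof.** As a maximum of linear functions, $h$ is convex on $\mathcal P$, and it is finite by (A). A finite convex function on a convex subset of a Euclidean space is continuous on the relative interior of that set (Rockafellar 1970, Theorem 10.1). Hence $h$ is continuous at every $p(\theta)$.

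Work on the event where (2) always holds. Put $\theta=\theta^{(q-1)}$, $p=p(\theta)$, $f=f^{(q)}$ and $\theta'=\Phi(f)$. As $T_q\to\infty$, both $f$ and $2f-p$ tend to $p$. The rows of $2f-p$ sum to one and the entries of $p$ are positive, so $2f-p\in\mathcal P$ for large $T_q$. Then

$$
\begin{aligned}
L(\theta')-L(\theta)
&=\log E\!\left[\frac{g(\mathbf y\mid\mathbf Z,\theta')}{g(\mathbf y\mid\mathbf Z,\theta)}\ \middle|\ \mathbf y,\theta\right] &&\text{(Bayes' formula)}\\
&\ge R(\theta'\mid p)-R(\theta\mid p) &&\text{(Jensen and (1))}\\
&=2R(\theta'\mid f)-R(\theta'\mid 2f-p)-R(\theta\mid p) &&\text{(linearity)}\\
&\ge 2h(f)-h(2f-p)-R(\theta\mid p) &&\text{(definitions of $\Phi$, $h$).}
\end{aligned}\tag{4}
$$

The last line tends to $h(p)-R(\theta\mid p)=\alpha(\theta)$. This proves (a).

By (a), we can choose $T_q^*$ so that, for $T_q>T_q^*$,

$$L(\theta^{(q)})-L(\theta^{(q-1)})\ge\alpha(\theta^{(q-1)})-2^{-q}.\tag{5}$$

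The numbers $u_q=L(\theta^{(q)})-2^{-q}$ then satisfy $u_q-u_{q-1}\ge\alpha(\theta^{(q-1)})\ge0$. They are bounded above, since for every $\theta$

$$L(\theta)\le\max_{\mathbf z}\log g(\mathbf y\mid\mathbf z,\theta)\le\max_{\mathbf z}h(d(\mathbf z))<\infty.$$

So $(u_q)$ converges and its increments are summable. This proves (b). $\square$

We add two remarks. First, by (a), the thresholds can be enlarged so that $L$ also increases strictly at each iteration that does not start from a fixed point. The convergence is then monotone on every run that meets no fixed point.

Second, the sample sizes can be chosen independently of the simulations. Suppose the integers $T_1,\dots,T_{q-1}$ have been fixed. By (a), the probability that (5) fails tends to zero as $T_q\to\infty$, so some integer $T_q$ makes it at most $2^{-q}$. By the Borel–Cantelli lemma, (5) then holds almost surely for all large $q$, which is all that the proof of (b) needs. Thus one deterministic sequence $(T_q)$ gives both conclusions of (b) almost surely.

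### 4.2 Convergence of the estimate

Since $\alpha(\theta^{(q)})\to0$, limit points can be identified without a general convergence theorem for iterative algorithms.

**Theorem 4.2.** *Assume (A), and let each $g_i(y_i\mid k,\cdot)$ be continuous on $\Theta$. Run an MCEM-like algorithm with $T_q>T_q^*$ for all $q$, the thresholds being those of (5). The following hold with probability one.*

*(a) Every limit point $\theta^*\in\Theta$ of $(\theta^{(q)})$ is a fixed point of EM, and $L(\theta^{(q)})\to L(\theta^*)$. If $\theta^*$ is interior to $\Theta$ and the $g_i$ are differentiable at $\theta^*$, then $\nabla L(\theta^*)=0$.*

*(b) Suppose $C=\{\theta\in\Theta: L(\theta)\ge L(\theta^{(0)})-1\}$ is compact and contains only one fixed point of EM. Then $\theta^{(q)}$ converges to that point, which is the global maximizer of $L$.*

**Proof.** The functions $L$, $p(\cdot)$ and $\alpha$ are now continuous. Theorem 4.1(b) therefore gives $\alpha(\theta^*)=0$ and $L(\theta^{(q)})\to L(\theta^*)$. In the differentiable case, differentiating the finite sum that defines $L$ gives

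$$\nabla L(\theta^*)=\sum_{i,k}p_{ik}(\theta^*)\,\nabla\log g_i(y_i\mid k,\theta^*).$$

This is the gradient of $R(\cdot\mid p(\theta^*))$ at its interior maximizer $\theta^*$, so it vanishes.

For (b), the inequality $u_q\ge u_0$ keeps the sequence in the compact set $C$. By (a), its only limit point is the fixed point, so it converges to that point. Also, $L$ attains its global maximum at some $\hat\theta\in C$. The first inequality in (4) holds for any pair of parameters, and gives $\alpha(\hat\theta)\le L(\Phi(p(\hat\theta)))-L(\hat\theta)\le0$. Hence $\hat\theta$ is the fixed point. $\square$

We now compare these arguments with earlier ones. The plug-in formulation through $R$ and $\Phi$, and the plan of studying one iteration through $\alpha$, come from Peyrard (2001). Her proof uses (iii) to show that the MCEM update approaches the EM update, and (ii) to transfer this to $Q$. It then decomposes $L=Q-H$ and treats three cases, the last of which uses (iv) and the equality case of Jensen's inequality. Her case $\alpha>0$ is correct, and gives ascent away from fixed points under (i)–(iii). To dispense with (iii), she adds uniform bounds on the densities and a lemma on uniform convergence. Here (4) replaces all of these steps, and Theorem 4.1 uses no topology on $\Theta$.

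The last two lines of (4) are the bound that Elmachtoub and Grigas (2022) obtain while deriving their SPO+ loss. Absorbing summable errors into a monotone sequence is classical; see Robbins and Siegmund (1971) for the stochastic form. Our contribution is the observation that these devices, with the positivity of $p(\theta)$, prove the corrected theorem under (A) alone.

Theorem 4.2 is a counterpart of Peyrard's Theorem 4.2 with different hypotheses. Hers assumes ascent, strict ascent outside the target set, and closedness of the update map, and then appeals to Wu (1983). Ours uses continuity of the densities and the thresholds in (5). Like hers, our thresholds are not explicit. Fort and Moulines (2003) do obtain explicit growth conditions on $T_q$, and allow more general hidden variables, at the cost of uniform ergodic theorems and further regularity assumptions.

## 5 Illustration

The following example shows that ascent cannot be guaranteed at a fixed point. Let $K=2$, let $n=|S|$ be odd, and take the Potts model

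$$P_G(\mathbf z)\propto\exp\Big(\beta\sum_{i\sim j}\mathbf 1\{z_i=z_j\}\Big)$$

with any $\beta$ and any neighborhood system. Given $Z_i=k$, let $Y_i$ be Gaussian with mean $\theta-(-1)^k$ and variance $n$, where $\theta\in\Theta=\mathbb R$. Suppose that $\mathbf y=0$ is observed.

**Proposition 5.1.** *This model satisfies (i)–(v). If MCEM starts from $\theta^{(0)}=0$, then $L(\theta^{(1)})<L(\theta^{(0)})$ for every odd $T_1$ and every outcome of the simulation. The event in (3) therefore has probability zero.*

**Proof.** Put $s(\mathbf z)=n^{-1}\sum_i(-1)^{z_i}\in[-1,1]$. For a constant $c$,

$$\log g(\mathbf y\mid\mathbf z,\theta)=c-\frac{\theta^2}2+\theta s(\mathbf z),\qquad R(\theta\mid p)=c-\frac{\theta^2}2+\frac\theta n\sum_i(p_{i2}-p_{i1}).$$

Thus $R(\cdot\mid p)$ is a strictly concave quadratic with maximizer $\Phi(p)=n^{-1}\sum_i(p_{i2}-p_{i1})$, and (i)–(iii) hold. The conditional probabilities of the configurations $(2,\dots,2)$ and $(1,\dots,1)$ have ratio $e^{2\theta}$, which gives (iv).

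Exchanging the two colors preserves $P_G$ and changes the sign of $s$. Hence, for $\theta\ne0$,

$$L(\theta)-L(0)=-\frac{\theta^2}2+\log\sum_{\mathbf z}P_G(\mathbf z)\cosh(\theta s(\mathbf z))\le-\frac{\theta^2}2+\log\cosh\theta<0.$$

So (v) holds, and $0$ is the unique maximizer of $L$.

Finally, $\theta^{(1)}=T_1^{-1}\sum_t s(\mathbf z(1,t))$ is an average of $nT_1$ numbers equal to $\pm1$. It cannot be zero when $nT_1$ is odd. $\square$

Changing the starting value does not rescue (3). Take $n=1$ with independent draws. From any $\theta^{(0)}$ and for any even $T_1$, we have $\theta^{(1)}=0$ with positive probability. Every odd $T_2$ then decreases $L$.

The gap in the original proof is in the case $\alpha=0$. There a tolerance $\epsilon_1\le\delta$ is fixed, where $\delta$ is the Kullback–Leibler divergence between the conditional distributions at $\theta^{(q-1)}$ and $\theta^{(q)}$. Then $T_q$ is taken large in terms of $\epsilon_1$. But $\delta$ itself depends on $T_q$, and in this example it tends to zero.

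## 6 Conclusion

For a finite hidden Markov random field with known spatial parameter, a solvable M step and a consistent estimate of the class probabilities suffice for almost sure convergence of the log-likelihood, provided the samples are large enough. They also give strict ascent away from the fixed points of EM. At a fixed point any loss of likelihood vanishes as the sample grows, but it can be positive for arbitrarily large samples.

## References

Caffo, B. S., W. Jank, and G. L. Jones (2005). Ascent-based Monte Carlo expectation-maximization. *Journal of the Royal Statistical Society B* 67, 235–251.

Chan, K. S. and J. Ledolter (1995). Monte Carlo EM estimation for time series models involving counts. *Journal of the American Statistical Association* 90, 242–252.

Comer, M. L. and E. J. Delp (2000). The EM/MPM algorithm for segmentation of textured images: analysis and further experimental results. *IEEE Transactions on Image Processing* 9, 1731–1744.

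Dempster, A. P., N. M. Laird, and D. B. Rubin (1977). Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society B* 39, 1–38.

Elmachtoub, A. N. and P. Grigas (2022). Smart "Predict, then Optimize". *Management Science* 68, 9–26. arXiv:1710.08005.

Fort, G. and E. Moulines (2003). Convergence of the Monte Carlo expectation maximization for curved exponential families. *Annals of Statistics* 31, 1220–1259.

Geman, S. and D. Geman (1984). Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 6, 721–741.

Neath, R. C. (2013). On convergence properties of the Monte Carlo EM algorithm. *IMS Collections* 10, 43–62. arXiv:1206.4768.

Peyrard, N. (2001). Convergence of MCEM and related algorithms for hidden Markov random field. Research Report RR-4146, INRIA.

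Robbins, H. and D. Siegmund (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 233–257. Academic Press.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Ruth, W. (2024). A review of Monte Carlo-based versions of the EM algorithm. arXiv:2401.00945.

Wei, G. C. G. and M. A. Tanner (1990). A Monte Carlo implementation of the EM algorithm and the poor man's data augmentation algorithms. *Journal of the American Statistical Association* 85, 699–704.

Wu, C. F. J. (1983). On the convergence properties of the EM algorithm. *Annals of Statistics* 11, 95–103.
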